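# OUTLIERS OF CIRCULANT PRECONDITIONED TOEPLITZ MATRICES: FROM THE NORMAL EQUATIONS TO MINRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real Toeplitz system with circulant preconditioner $C_n$ can be solved by LSQR or, once its rows are reversed, by MINRES with preconditioner $|C_n|$. We ask whether a circulant that clusters the singular values for the first method must cluster the eigenvalues for the second. It must, at a logarithmic cost. If at most $K$ singular values lie outside $[\alpha,\beta]$, then for fixed $\delta>0$ only $O(K\log(2n/K))$ eigenvalues have modulus outside $[\alpha/(1+\delta),(1+\delta)\beta]$. No generating function is assumed, and neither the condition number of $C_n$ nor the size of the outliers enters the bound.

The order of the bound is sharp. For an explicit family of Toeplitz matrices, LSQR terminates in three iterations while MINRES needs, in the worst case, of order $\log n$ iterations to halve the preconditioned residual. For matrices that are only persymmetric, one outlying singular value can produce $(n-1)/2$ outlying eigenvalues.

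**Key words.** circulant preconditioner, MINRES, LSQR, Toeplitz matrix, eigenvalue clustering

**AMS subject classifications.** 65F08, 65F10, 15B05, 15A42

## 1. Introduction

Let $A_n\in\mathbb R^{n\times n}$ be a nonsingular Toeplitz matrix, and let $C_n\in\mathbb R^{n\times n}$ be a nonsingular circulant preconditioner for

$$A_nx=b.\tag{1.1}$$

The convergence of LSQR [11] is governed by the singular values of $C_n^{-1}A_n$. Pestana and Wathen [13] proposed instead to multiply (1.1) by the exchange matrix $Y_n$, which makes it symmetric, and to apply MINRES [10] with preconditioner $|C_n|=(C_n^TC_n)^{1/2}$. Convergence is then governed by the eigenvalues of $|C_n|^{-1}Y_nA_n$, and each iteration costs about half as much. It is natural to ask whether every circulant that is good for the first method is good for the second.

The difficulty is that $|C_n|^{-1}Y_nA_n$ is not normal, so a few outlying singular values may displace many eigenvalues. Proposition 5 of [13] preserves the number of outliers but widens the cluster by the square root of the condition number $\kappa(C_n)$, and an experiment there suggests that this is pessimistic. Weyl's majorant theorem, used for clustering by Serra-Capizzano, Bertaccini and Golub [14], gives a count that depends on the size of the outliers. Bounds in terms of a generating function are available for other preconditioners [12]. However, the passage from singular values to eigenvalues is also used without any control of $\kappa(C_n)$ or of the outliers, both in [13, Section 4] and in the proof of [6, Theorem 3.5].

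In this paper we determine the cost of that passage. If $K\ge1$ singular values lie outside an interval, and the interval is widened by a factor $1+\delta\le2$ at each end, then the number of eigenvalues with modulus outside it is at most an absolute constant times

$$K\min\left\{\frac1\delta\log\frac{2n}{K},\ \log\frac{2n}{\delta}\,\log\frac2\delta\right\}.\tag{1.2}$$

This holds for all $A_n$ and $C_n$ (Theorem 3). In particular, $o(n)$ outliers always remain $o(n)$, which justifies the step in [6]. On the other hand, a bounded number of outliers need not remain bounded (Theorem 10), so the dimension-independent iteration count asserted in [13, Section 4] requires a further hypothesis.

We consider real one-level Toeplitz matrices and exact arithmetic. The matrices in our lower bounds are symmetric, and their generating function varies with $n$.

## 2. Preliminaries

We drop the subscript $n$ where possible. Matrix norms are 2-norms, and $c$ denotes an absolute constant that may change from line to line.

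The matrix $|C|^{-1}C$ is orthogonal, so $C^{-1}A$ and $|C|^{-1}A$ have the same singular values. Since $|C|$ commutes with $Y$, the eigenvalues of $|C|^{-1}YA$ are those of the symmetric matrix $YN$, where

$$N=|C|^{-1/2}A|C|^{-1/2}.$$

Their moduli are therefore the singular values of $N$. MINRES minimizes $\||C|^{-1/2}r_k\|_2$, where $r_k=b-Ax_k$. The largest relative value of this norm over all initial residuals is [9]

$$\omega_k=\min_{\deg p\le k,\ p(0)=1}\ \max_{\lambda\in\sigma(YN)}|p(\lambda)|.\tag{2.1}$$

Let $\nu(X;t)$ be the number of singular values of $X$ that exceed $t$. Deleting a row or column lowers it by zero or one, and a perturbation of rank $k$ changes it by at most $k$. Also,

$$\nu(X+E;t+\|E\|)\le\nu(X;t),\qquad \nu(\Theta X\Theta^{-1};\kappa(\Theta)t)\le\nu(X;t).$$

We use the Löwner–Heinz inequality, that $0\le X\le X'$ implies $X^{1/2}\le X'^{1/2}$, and Weyl's majorant theorem in the form

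$$\prod_j\max\{1,|\lambda_j(X)|\}\le\prod_j\max\{1,\sigma_j(X)\}.\tag{2.2}$$

Both can be found in [4].

Let $\mathbf K$ be the complete elliptic integral of the first kind and put $\mu(\rho)=\pi\mathbf K(\sqrt{1-\rho^2})/(2\mathbf K(\rho))$. Then $\log(1/\rho)\le\mu(\rho)\le\log(4/\rho)$ and $\mu(\rho)\,\mu\big(\frac{1-\rho}{1+\rho}\big)=\pi^2/2$. For $\kappa>1$ and $m\ge1$, define $\gamma_m=\gamma_m(\kappa)$ by

$$2m\,\mu(1/\gamma_m)=\mu(1/\kappa).$$

Zolotarev's approximation of the sign function [1, Sections 50–51], [3, Section 3] provides a function

$$g(s)=a_0\,\frac{\prod_{j=1}^{m}(s+a_{2j-1}^2)}{\prod_{j=1}^{m-1}(s+a_{2j}^2)},\qquad a_0>0,\quad 0<a_1<\dots<a_{2m-1},$$

such that

$$x\le g(x^2)\le\gamma_mx\qquad(1\le x\le\kappa).\tag{2.3}$$

There are points $1=x_0<y_1<x_1<\dots<y_m<x_m=\kappa$ with equality on the left at each $y_j$ and on the right at each $x_j$. The double zeros $y_j$ exhaust the zeros of $g(x^2)-x$, so the left inequality holds for all $x\ge0$. Moreover, $\gamma_m=(1+z)^2/(1-z)^2$ with $0<z\le2e^{-m\pi^2/\log(4\kappa)}$ [3, Corollary 3.2]. Hence, for $0<\delta\le1$, we have $\gamma_m\le1+\delta$ when

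$$m=m(\kappa,\delta):=\left\lceil\pi^{-2}\log(4\kappa)\log(12/\delta)\right\rceil.\tag{2.4}$$

## 3. A bound involving the condition number of the preconditioner

We first see what follows from symmetry alone. A low-rank change in a positive definite matrix changes its square root by a matrix of low numerical rank, as quantified by rational approximation in [2, 15]. We need a one-sided, relative form of this fact, for which the best constant can be found exactly.

**PROPOSITION 1.** *Let $H$ be Hermitian, let $P$ be positive definite with $\kappa(P)\le\kappa$, and suppose that $\nu(P^{-1}H;\beta)\le K$. Then at most $mK$ eigenvalues of $P^{-1}H$ exceed $\gamma_m\beta$, and at most $mK$ are less than $-\gamma_m\beta$. For no $m,K\ge1$ and $\kappa>1$ can $\gamma_m$ be replaced by a smaller number.*

*Proof.* Scale so that $\beta=1$ and $\sigma(P)\subset[1,\kappa]$. The hypothesis gives $H^2\le P^2+R$ with $R\ge0$ of rank at most $K$. Thus

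$$\pm H\le(P^2+R)^{1/2}\le g(P^2+R).$$

Since $g$ is a linear function plus $m-1$ simple fractions, $R'=g(P^2+R)-g(P^2)$ has rank at most $mK$. By (2.3), $\pm H\le\gamma_mP+R'$, which proves the bound.

For sharpness take $P=\operatorname{diag}(x_0,\dots,x_m)$. Let $v_j^2$ be the residues of $\prod_j(s-y_j^2)/\prod_j(s-x_j^2)$, which are positive by interlacing, and put $H_t=(P^2+tvv^T)^{1/2}$. All singular values of $P^{-1}H_t$ but one are equal to 1.

As $t\to\infty$ the eigenvalues of $H_t$ tend to $y_1,\dots,y_m,\infty$, so $H_t^{-1}-g(H_t^2)^{-1}\to0$. The poles of $1/g$ are negative and its residues are positive, whence

$$g(H_t^2)^{-1}\le g(P^2)^{-1}=\gamma_m^{-1}P^{-1}.$$

All $m+1$ eigenvalues of $P^{-1}H_t$ are therefore at least $\gamma_m-o(1)$. For general $K$, take a direct sum of $K$ copies. $\square$

**REMARK 1.** Persymmetry of $A$ does not remove the dependence on $\kappa$. Let $n=2m+3$, and let $C=Q(P\oplus P\oplus1)Q^T$ be a symmetric circulant, with $Q$ orthogonal. Put $A=YQ(H_t\oplus P\oplus1)Q^T$. Only one singular value of $C^{-1}A$ differs from 1. Yet $(n-1)/2$ eigenvalues of $|C|^{-1}YA$ are arbitrarily large when $\kappa$ and $t$ are large.

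We shall apply Proposition 1 in the following form.

**LEMMA 2.** *Let $X$ be complex symmetric, let $D$ be positive diagonal with $\kappa(D)^2\le\kappa$, and let $S=D^{-1}XD$. Then, for $0<\delta\le1$,*

$$\prod_j\max\{1,\sigma_j(X)\}\le\prod_j\max\{1,\sigma_j(S)\},\qquad \nu(X;1+\delta)\le2m(\kappa,\delta)\,\nu(S;1).$$

*Proof.* Take $P=D^2\oplus D^2$ and $H=\begin{bmatrix}0&DXD\\D\bar XD&0\end{bmatrix}$. The singular values of $P^{-1}H$ are those of $S$, each taken twice, and its eigenvalues are $\pm\sigma_j(X)$. Apply (2.2) and Proposition 1. $\square$

## 4. Removing the condition number for Toeplitz matrices

Remark 1 shows that the next result must use more of the Toeplitz structure than the symmetry of $YA$.

**THEOREM 3.** *Let $A$ be a real nonsingular Toeplitz matrix and $C$ a real nonsingular circulant, both of order $n$. Let $0<\alpha\le\beta$, $0<\delta\le1$ and $1\le K\le n$. If at most $K$ singular values of $C^{-1}A$ lie outside $[\alpha,\beta]$, then at most*

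$$cK\min\left\{\frac1\delta\log\frac{2n}{K},\ \log\frac{2n}{\delta}\,\log\frac2\delta\right\}$$

*eigenvalues of $|C|^{-1}YA$ have modulus outside $[\alpha/(1+\delta),(1+\delta)\beta]$.*

The idea is to remove the large outliers by $O(K)$ steps of Gaussian elimination in the Fourier basis. The pivots need not lie on the diagonal, so symmetry is lost. We show that it is lost only through a diagonal similarity, which can be undone by a perturbation of low rank.

We index rows and columns by a set $F$ of $n$th roots of unity, and write $\Omega=\operatorname{diag}(u)_{u\in F}$. Let $\mathcal L$ be the class of complex symmetric matrices $X$, on any such index set, for which $G=\Omega X-X\Omega$ has rank at most two. This class is closed under inversion, diagonal congruence and passage to principal submatrices. Since $G_{uv}=(u-v)X_{uv}$ is skew-symmetric of rank at most two, its Pfaffians of order four vanish:

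$$G_{uv}G_{pq}=G_{up}G_{vq}-G_{uq}G_{vp}.\tag{4.1}$$

Elimination is known to preserve displacement rank [7]. The first lemma records what it does to symmetry.

**LEMMA 4.** *Let $X\in\mathcal L$, and let the square submatrix $X_{\mathcal I\mathcal J}$ be nonsingular. Let $T$ be the restriction of*

$$\tilde T=X-X_{F\mathcal J}X_{\mathcal I\mathcal J}^{-1}X_{\mathcal IF}$$

*to the rows and columns in $F'=F\setminus(\mathcal I\cup\mathcal J)$. Then $T=\Phi X'\Phi^{-1}$, where $X'\in\mathcal L$ and $\Phi$ is diagonal with*

$$\Phi^2=\phi(\Omega),\qquad\phi(z)=\prod_{p\in\mathcal I}(z-p)\Big/\prod_{q\in\mathcal J}(z-q).$$

*Proof.* Write $\tilde T=LX=XU$, where $L$ differs from the identity only in the columns $\mathcal I$, and $U$ only in the rows $\mathcal J$. The rows $\mathcal I$ and columns $\mathcal J$ of $\tilde T$ vanish, so $LGU=\Omega\tilde T-\tilde T\Omega$. Thus $\Omega T-T\Omega$ has rank at most two. It remains to show that $\phi(\Omega)^{-1}T$ is symmetric.

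This is clear if $\mathcal I=\mathcal J$. Suppose that $\mathcal I=\{p\}$ and $\mathcal J=\{q\}$ with $p\ne q$. Since $(u-v)(p-q)=(u-p)(v-q)-(u-q)(v-p)$, identity (4.1) can be rearranged as

$$(u-q)(v-p)\,(X_{uv}X_{pq}-X_{uq}X_{pv})=(v-q)(u-p)\,(X_{uv}X_{pq}-X_{vq}X_{pu}).$$

This says that $T_{uv}/\phi(u)=T_{vu}/\phi(v)$.

In general, adding a small multiple of the identity to $X$ and passing to the limit allows us to assume that the principal block on $\mathcal I\cap\mathcal J$ is nonsingular. Eliminate that block first. The remaining pivot rows and columns have disjoint index sets, so we can eliminate one nonzero entry $(p,q)$ at a time, discarding both $p$ and $q$ afterwards. Elimination commutes with diagonal similarity, and so the factors $(z-p)/(z-q)$ multiply. $\square$

The pivots are chosen by a variant of the maximal volume principle [8], in which the size of the pivot block is also free.

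**LEMMA 5.** *If $M$ is square and $\nu(M;1)\le K$, then $M$ has a nonsingular submatrix $M_{\mathcal I\mathcal J}$ of order $k\le2K$, possibly empty, such that every minor of order $s$ of its Schur complement has modulus at most $4^s$.*

*Proof.* Maximize $4^{-k}|\det M_{\mathcal I\mathcal J}|$ over all square submatrices, the empty one having determinant 1. Up to sign, a minor of order $s$ of the Schur complement is a minor of order $k+s$ of $M$ divided by $\det M_{\mathcal I\mathcal J}$. This gives the bound $4^s$.

Suppose that $k>K$. At most $K$ singular values of $M_{\mathcal I\mathcal J}$ exceed 1, so $|\det M_{\mathcal I\mathcal J}|$ is at most the norm of the $K$th compound of $M_{\mathcal I\mathcal J}$. That compound has order $\binom kK\le2^k$, and its entries are bounded by $4^{K-k}|\det M_{\mathcal I\mathcal J}|$. Hence $2^k4^{K-k}\ge1$, that is, $k\le2K$. $\square$

*Proof of Theorem 3.* Let $V$ be the unitary matrix with entries

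$$V_{lj}=n^{-1/2}\exp\!\Big(-\frac{2\pi ij}{n}\Big(l-\frac{n+1}2\Big)\Big).$$

It diagonalizes the cyclic shift $Z$, with $V^*ZV=\Omega$, and satisfies $YV=\bar V$. Hence $V^*AV=V^T(YA)V$ is symmetric. Since $ZA-AZ$ vanishes outside its first row and last column, $V^*AV\in\mathcal L$.

Let $W=V^*|C|^{1/2}V$, which is positive diagonal. Then $\hat N=V^*NV\in\mathcal L$, and $W^{-1}\hat NW$ has the singular values of $C^{-1}A$. By considering $X=\hat N/\beta$ and $X=\alpha\hat N^{-1}$, we reduce the theorem to the following claim: *if $X\in\mathcal L$ and $\nu(W^{-1}XW;1)\le K$, then $\nu(X;1+\delta)$ is at most $c$ times (1.2).*

*Step 1: elimination.* Choose $\mathcal I$ and $\mathcal J$ by applying Lemma 5 to $M=W^{-1}XW$, and let $T=\Phi X'\Phi^{-1}$ be as in Lemma 4. Passing from $X$ to $T$ involves a perturbation of rank $k\le2K$ and the deletion of at most $2k$ nonzero rows and columns. Thus

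$$\nu(X;t)\le\nu(T;t)+6K\qquad(t>0).\tag{4.2}$$

Restrict $W$ to $F'$, and put $D=W|\Phi|^{-1}=\operatorname{diag}(d_u)$ and $S=D^{-1}X'D$. Up to a unitary diagonal similarity, $S$ equals $W^{-1}TW$, which is a submatrix of the Schur complement of $M_{\mathcal I\mathcal J}$. Therefore $\nu(S;1)\le3K$, and all minors of $S$ of order $s$ are bounded by $4^s$.

*Step 2: a first bound for $X'$.* Let $s=\nu(S;1)$. The product of the $s$ largest singular values of $S$ is the norm of its $s$th compound. It is therefore at most

$$4^s\binom ns\le(4en/s)^s\le(4n/K)^{3K},$$

because $(4en/s)^s$ increases for $s\le4n$. By Lemma 2,

$$\nu(X';1+\delta)\le\frac{3K\log(4n/K)}{\log(1+\delta)}.\tag{4.3}$$

*Step 3: a second bound for $X'$.* We show that only a limited range of the weights $d_u$ matters. For $u\ne v$ with $d_u\le d_v$,

$$|S_{vu}|\le|X'_{uv}|=|S_{uv}|\,d_u/d_v\le4d_u/d_v.\tag{4.4}$$

Call such a pair *active* if $|S_{uv}|>\delta/n$. Consider two active pairs with $d_u\le d_v<d_p\le d_q$. Distinct $n$th roots of unity are at distance between $4/n$ and $2$, so (4.1) for $X'$ and (4.4) give

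$$\frac{16\delta^2}{n^4}\,\frac{d_ud_p}{d_vd_q}\le128\,\frac{d_ud_v}{d_pd_q}.$$

Thus $d_p\le3n^2d_v/\delta$. Let $d_*$ be the minimum, over active pairs, of the larger weight, and take $d_*=1$ if there are none. Every active pair then has larger weight at least $d_*$ and smaller weight at most $3n^2d_*/\delta$.

Partition $F'$ into

$$F_-=\{u:d_u<\delta d_*/(4n)\},\qquad F_+=\{u:d_u>12n^3d_*/\delta^2\},$$

and the remainder $F_0$. In an active pair that meets $F_-$ or $F_+$, the ratio of the smaller weight to the larger is at most $\delta/(4n)$. By (4.4), all off-diagonal entries of $X'$ outside the block $F_0\times F_0$ are consequently at most $\delta/n$ in modulus. Deleting them changes $X'$ by at most $\delta$ in norm.

Neither $F_-$ nor $F_+$ contains an active pair. The principal block of $S$ on either set is therefore within $\delta$ of its diagonal, which is also the diagonal of $X'$ there. So each of these sets contributes at most $3K$ diagonal entries of modulus greater than $1+\delta$. On $F_0$ the condition number of $D$ is at most $48n^4/\delta^3$, and Lemma 2 applies. Altogether,

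$$\nu(X';1+2\delta)\le6K+6K\,m(48^2n^8\delta^{-6},\delta).\tag{4.5}$$

*Step 4: undoing the similarity.* If $\phi=1$ we may take $T=X'$. Otherwise, after cancellation, $\phi$ has $k'\le2K$ simple zeros and $k'$ simple poles on the unit circle. List all these points in cyclic order as $\zeta_1,\dots,\zeta_{2k'}$, and put

$$\psi(z)=e^{i\theta}\prod_{j=1}^{k'}\frac{z-\zeta_{2j-1}}{z-\zeta_{2j}},$$

with the real constant $\theta$ chosen so that $\psi$ is real on the circle. All zeros and poles of $\phi/\psi$ are double, so $\phi/\psi=\chi_1^2$ with $\chi_1$ rational of degree at most $k'$.

The function $\psi$ maps each arc between consecutive poles onto $\mathbb R$. As it has degree $k'$, these maps are bijections and $\psi$ takes the open disc into the upper or lower half-plane.

Let $t=2n/K$. The subset of the circle where $|\psi|<1/t$ consists of $k'$ arcs. By the mean value property, as in Boole's lemma, its normalized length is the harmonic measure of $(-1/t,1/t)$ at $\psi(0)$. Since $|\psi(0)|=1$, this is at most $(2/\pi)\arcsin(1/t)\le1/t$. The same argument applies to $1/\psi$. Hence $1/t\le|\psi(u)|\le t$ for all but $2(n/t+k')\le5K$ indices $u$. Delete the exceptional rows and columns.

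Take $g$ from (2.3) with $\kappa=t^2$ and $m=m(t^2,\delta)$. For real $x$ we have $g(x^2)=|\chi_2(x)|^2$, where

$$\chi_2(x)=\sqrt{a_0}\,\prod_{j=1}^m(x+ia_{2j-1})\Big/\prod_{j=1}^{m-1}(x+ia_{2j}).$$

The rational function $\chi(z)=t^{-1/2}\chi_1(z)\chi_2(t\psi(z))$ has degree at most $2K(m+1)$. On the remaining indices it satisfies $|\phi|\le|\chi|^2\le(1+\delta)|\phi|$. There we therefore have $\Phi=\Theta\chi(\Omega)$ with $\kappa(\Theta)\le1+\delta$.

The matrix $\chi(\Omega)X'-X'\chi(\Omega)$ is the entrywise product of $\Omega X'-X'\Omega$ with the matrix of divided differences of $\chi$. The latter has rank at most $\deg\chi$. So $\chi(\Omega)X'\chi(\Omega)^{-1}-X'$ has rank at most $2\deg\chi$ (cf. [3, (2.1)]), and

$$\nu\big(T;(1+\delta)(1+2\delta)\big)\le\nu(X';1+2\delta)+4K(m+1)+10K.\tag{4.6}$$

Finally, $m\le c\log(2n/K)\log(2/\delta)$, which is at most a constant times either term in the minimum in (1.2). Combine (4.2) and (4.6) with (4.3) or (4.5), and replace $\delta$ by $\delta/5$. This proves the claim. $\square$

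Since $K\log(2n/K)=o(n)$ whenever $K=o(n)$, we obtain the following statement about clusters.

**COROLLARY 6.** *Let $A_n$ and $C_n$ be any sequences of real nonsingular Toeplitz and circulant matrices. Suppose that, for every $\epsilon>0$, the number of singular values of $C_n^{-1}A_n$ outside $[1-\epsilon,1+\epsilon]$ is $o(n)$, respectively $O(1)$. Then, for every $\epsilon>0$, the number of eigenvalues of $|C_n|^{-1}Y_nA_n$ further than $\epsilon$ from $\{-1,1\}$ is $o(n)$, respectively $O(\log n)$.*

An iteration bound must also account for the size of the small outliers. We measure this by

$$\Delta=\prod_j\max\{1,\alpha/\sigma_j(C^{-1}A)\}.$$

**COROLLARY 7.** *Under the hypotheses of Theorem 3, and for $0<\epsilon<1$, MINRES reduces the preconditioned residual by a factor $\epsilon$ within*

$$O\big(K\log(2n/K)+\log\Delta+\log(1/\epsilon)\big)$$

*iterations. The implied constant depends only on $\beta/\alpha$.*

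*Proof.* By Theorem 3 with $\delta=1$, only $d\le cK\log(2n/K)$ eigenvalues have modulus outside $[\alpha/2,2\beta]$. In (2.1) take $p(x)=q(x^2)\prod(1-x^2/\lambda^2)$, where the product runs over these eigenvalues and $q$ is the Chebyshev polynomial of degree $k$ for $[\alpha^2/4,4\beta^2]$, normalized at 0.

At the other eigenvalues, a factor with $|\lambda|>2\beta$ has modulus at most 1, and one with $|\lambda|<\alpha/2$ has modulus at most $4\beta^2/\lambda^2$. Applying (2.2) to $\alpha(|C|^{-1}YA)^{-1}$ gives $\prod_j\max\{1,\alpha/|\lambda_j|\}\le\Delta$. Hence

$$\omega_{2d+2k}\le2\Delta^2\left(\frac{2\beta}{\alpha}\right)^{2d}\left(\frac{4\beta-\alpha}{4\beta+\alpha}\right)^k.\qquad\square$$

For LSQR the same argument gives $O(K+\log\Delta+\log(1/\epsilon))$ iterations, so the two bounds differ only in the factor multiplying $K$.

**REMARK 2.** The reversal of rows is essential. Take $C=I$ and $A=I+\epsilon Z+te_1e_n^T$. At most two singular values lie outside $[1-\epsilon,1+\epsilon]$, but all eigenvalues of $C^{-1}A$ tend to infinity with $t$.

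**REMARK 3.** Theorem 3 has no converse. Let $C$ be the circulant of order two with eigenvalues $1$ and $t^2$, and let $A=C+t(e_1e_2^T-e_2e_1^T)$. The eigenvalues of $|C|^{-1}YA$ have modulus $\sqrt2$, whereas the singular values of $C^{-1}A$ behave like $t$ and $2/t$ for large $t$. Kronecker products with an identity matrix give examples of every even order.

## 5. An exactly solvable example

We now show that the logarithm is present, both in the spectrum and in the iteration count. Let $Z_+=Z$, and let $Z_-$ be obtained from it by changing the sign of the $(1,n)$ entry. For $\kappa>1$ put $\rho=(\kappa-1)/(\kappa+1)$ and

$$A=|I-\rho Z_-|,\qquad C=|I-\rho Z_+|.\tag{5.1}$$

Both matrices are symmetric positive definite. The first is skew-circulant, hence Toeplitz, and the second is circulant. If $f_k$ are the Fourier coefficients of $f(z)=|1-\rho z|$ on the unit circle, then $A=f(Z_-)$ and $C=f(Z_+)$, where $f(Z)=\sum_kf_kZ^k$.

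As in the analysis of Chan and Strang [5], the outliers are determined by a Hankel–Toeplitz pencil. Let $\mathcal T=(f_{j-l})$ and $\Gamma=(-f_{j+l+1})$, where $j,l\ge0$, and put

$$\tau=\mu(\rho)=\frac{\pi^2}{2\mu(1/\kappa)}.$$

The pencil reduces to a Hankel matrix of the kind diagonalized by Štampach and Šťovíček [16]. We include a direct calculation.

**LEMMA 8.** *The operator $\mathcal T^{-1}\Gamma$ on $\ell^2$ is compact. Its nonzero eigenvalues are simple and equal to $\operatorname{sech}((2j+1)\tau)$, $j\ge0$.*

*Proof.* Let $k_x=(1,x,x^2,\dots)^T$. Continue $f$ analytically as $\sqrt{(1-\rho z)(1-\rho/z)}$, and shrink the contour for $f_{-k}=f_k$ onto the cut $[0,\rho]$. This gives

$$\Gamma=\frac1\pi\int_0^\rho k_xk_x^T\sqrt{\frac{(1-\rho x)(\rho-x)}{x}}\,dx.$$

We have $\mathcal T=L^TL$, where $L$ is the lower triangular Toeplitz operator with symbol $(1-\rho z)^{1/2}$, and $L^{-T}k_x=(1-\rho x)^{-1/2}k_x$. Substitute $x=\rho\operatorname{sn}^2u$, with elliptic modulus $\rho$ and $\mathbf K=\mathbf K(\rho)$. Then $\mathcal T^{-1}\Gamma$ is similar to

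$$L^{-T}\Gamma L^{-1}=\frac{2\rho}\pi\int_0^{\mathbf K}k_xk_x^T\operatorname{cn}^2u\,du.$$

This trace class operator has the same nonzero eigenvalues as the integral operator on $L^2(0,\mathbf K)$ with kernel

$$\frac{2\rho}{\pi}\,\frac{\operatorname{cn}u\operatorname{cn}v}{1-\rho^2\operatorname{sn}^2u\operatorname{sn}^2v}=\frac\rho\pi\big(\operatorname{cn}(u+v)+\operatorname{cn}(u-v)\big).$$

The Fourier series of $\operatorname{cn}$ [16, (9)] is

$$\operatorname{cn}u=\frac{\pi}{\rho\mathbf K}\sum_{j\ge0}\operatorname{sech}((2j+1)\tau)\cos\frac{(2j+1)\pi u}{2\mathbf K}.$$

It shows that these cosines, which form an orthogonal basis of $L^2(0,\mathbf K)$, are eigenfunctions with the stated eigenvalues. $\square$

**PROPOSITION 9.** *Let $n\ge3$, let $A$ and $C$ be given by (5.1), and put $\eta=c\kappa^6e^{-n/(4\kappa)}$. Then $C^{-1}A$ has one singular value above 1, one below 1, and $n-2$ equal to 1. The positive eigenvalues of $|C|^{-1}YA$, in decreasing order, are within $\eta$ of*

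$$\coth^2\big((j+\tfrac12)\tau\big),\qquad0\le j<\lceil n/2\rceil.$$

*The negative eigenvalues lie in $[-1,0)$ and, in decreasing order, are within $\eta$ of*

$$-\tanh^2\big((j+\tfrac12)\tau\big),\qquad0\le j<\lfloor n/2\rfloor.$$

*Proof.* The assertion about singular values follows from

$$A^2-C^2=2\rho\,(e_1e_n^T+e_ne_1^T).$$

Both $A$ and $C$ commute with $Y$. The eigenvalues of $YN$ are therefore those of $N$ on the even vectors, $Yu=u$, and those of $-N$ on the odd vectors, $Yu=-u$. On the odd vectors $A^2\le C^2$, so $0<N\le I$ there.

With $h=f^{-1/2}$ we have

$$N-I=h(Z_+)\big(f(Z_-)-f(Z_+)\big)h(Z_+).\tag{5.2}$$

Define $\mathcal N-I$ on $\ell^2(\mathbb Z)$ by the same formula, with $Z_+$ replaced by the bilateral shift, and $Z_-$ by that shift with the sign of its $(0,-1)$ entry changed. On sequences with $u_{-1-j}=\pm u_j$, the operator $\mathcal N$ is similar to $(\mathcal T\mp\Gamma)^{-1}(\mathcal T\pm\Gamma)$. By Lemma 8, its eigenvalues other than 1 are $\coth^2((j+\frac12)\tau)$ on the even sequences and the reciprocals of these on the odd sequences.

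The binomial series shows that $|f_k|,|h_k|\le\rho^{|k|}/(1-\rho^2)$. Truncate both Fourier series at degree $d=\lfloor n/8\rfloor$. Since $\rho\le e^{-2/\kappa}$, this changes each of $N-I$ and $\mathcal N-I$ by at most $c\kappa^6e^{-n/(4\kappa)}$ in norm.

Index $\mathbb R^n$ by the residues $0,\dots,n-1$ modulo $n$, so that $Y$ acts as $j\mapsto-1-j$. The two truncated operators then have identical entries for $-2d\le j,l<2d$ and vanish elsewhere. Weyl's perturbation inequality, applied to the even and odd subspaces separately, completes the proof. $\square$

**THEOREM 10.** *Let $A$ and $C$ be given by (5.1) with $\kappa=n/\log^2n$, and let $n$ be sufficiently large.*

(i) *LSQR with preconditioner $C$ terminates within three iterations for every right-hand side. However, for each $\delta\in[1/n,1]$, at least $\frac1{10}\log n\,\log(4/\delta)$ eigenvalues of $|C|^{-1}YA$ exceed $1+\delta$.*

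(ii) *MINRES with preconditioner $|C|$ satisfies $\omega_k\ge1-10k/\log n$ for every $k$.*

(iii) *The Toeplitz matrix $\tilde A=C+A/\log n$ satisfies $C^{-1}\tilde A=I+R+E$ with $\operatorname{rank}R=1$ and $\|E\|\le1/\log n$. All eigenvalues of $|C|^{-1}Y\tilde A$ have modulus greater than 1. Nevertheless, as $n\to\infty$, every point of $[1,\infty)$ is a limit of these eigenvalues, and $\omega_k\to1$ for each fixed $k$.*

*Proof.* Here $\tau\sim\pi^2/(2\log n)$, and $\eta$ decays faster than any power of $n$.

(i) There are only three distinct singular values, so LSQR terminates within three iterations. We have $\coth^2y=1+1/\sinh^2y>1+\delta+\eta$ whenever $0<y\le\frac12\log(4/(\delta+\eta))$. By Proposition 9, at least $(\pi^{-2}-o(1))\log n\log(4/\delta)$ eigenvalues therefore exceed $1+\delta$, uniformly in $\delta$. Finally, $\pi^2<10$.

(ii) Write the negative eigenvalues as $-\sin^2\vartheta_j$ with $\vartheta_j\in(0,\pi/2]$. The map $y\mapsto\arcsin\tanh y$ takes $[0,\infty)$ onto $[0,\pi/2)$ and has derivative at most 1. Proposition 9 determines each $\vartheta_j$ to within $O(\sqrt\eta)$, and the last is within $o(\tau)$ of $\pi/2$. Hence every point of $[0,\pi/2]$ is within $\tau$ of some $\vartheta_j$.

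Let $\deg p\le k$ and $p(0)=1$. Then $w(\vartheta)=p(-\sin^2\vartheta)$ is a trigonometric polynomial of degree at most $2k$. Its maximum modulus $w_*\ge1$ is attained in $[0,\pi/2]$. Bernstein's inequality $|w'|\le2kw_*$ gives $\max_j|w(\vartheta_j)|\ge w_*(1-2k\tau)$. The result follows from (2.1), since $2\tau<10/\log n$.

(iii) Put $\epsilon=1/\log n$. Splitting off the leading term of the singular value decomposition of $\epsilon C^{-1}A$ gives $R$ and $E$. The eigenvalues for $\tilde A$ are $\operatorname{sgn}\lambda+\epsilon\lambda$, where $\lambda$ runs over those for $A$. The positive ones are $1+\epsilon\coth^2((j+\frac12)\tau)+O(\eta)$. Since $\epsilon\to0$ and $\tau/\sqrt\epsilon\to0$, they approach every point of $[1,\infty)$.

For fixed $k$, the optimal polynomials in (2.1) are thus bounded by 1 at $k+1$ well-separated points of a fixed interval, and so have bounded coefficients. Any limit of them is bounded on $[1,\infty)$, and must be the constant 1. Hence $\omega_k\to1$. $\square$

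For (5.1) we have $\Delta\le\kappa$ when $\alpha=\beta=1$. Corollary 7 and part (ii) therefore show that the worst-case number of MINRES iterations is of exact order $\log n$, for every fixed tolerance less than 1.

The matrices $A\otimes I_K$ and $C\otimes I_K$ are Toeplitz and circulant of order $nK$. They have $2K$ outlying singular values and, by part (i), at least $\frac1{10}K\log n\log(4/\delta)$ outlying eigenvalues. So the first bound in Theorem 3 is sharp, up to a constant, for each fixed $\delta$. The second is sharp up to an absolute constant when $K\le n$ and $\delta\ge1/n$.

Part (iii) concerns the hypothesis $C^{-1}A=I+R+E$ used in [13, Section 4]. Bounds on $\operatorname{rank}R$ and $\|E\|$ alone do not give a bounded number of outlying eigenvalues or of MINRES iterations, even when no eigenvalue is small. They do give $O(\log n)$ outliers, by Theorem 3.

## 6. Conclusions

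A circulant that confines all but $K$ singular values of a preconditioned real Toeplitz matrix to an interval also confines the moduli of all but $O(K\log(2n/K))$ eigenvalues of the symmetrized problem to any fixed enlargement of that interval. This is true however ill-conditioned the circulant may be. It depends on the displacement structure of Toeplitz matrices as well as on their persymmetry, and it fails if the rows are not reversed.

The logarithm cannot be removed, and it can make MINRES slower than LSQR by an unbounded factor. We have not determined the exact order of the number of outliers for all joint ranges of $K$ and $\delta$. It is also open whether the logarithmic loss can occur for the Strang or optimal circulant of a fixed generating function.
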